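# Bayesian doubly robust causal estimation when the misspecified model is not identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Graham and McCoy (2023) combine propensity score (PS) regression with the exponentially tilted empirical likelihood, and give a Bernstein–von Mises theorem when either the PS or the outcome regression (OR) is correct. They require the estimating equations to have a unique root with a nonsingular Jacobian. We remove both requirements when the PS is correct, without changing the posterior. The posterior of the treatment effect is then close in total variation to an explicit mixture of normal distributions. Although the mixture need not collapse, its equal-tailed credible intervals have asymptotic coverage at least the nominal level. We assume a constant additive effect, light-tailed errors whose variance does not depend on the treatment, bounded regression functions, overlap and a regular maximum likelihood fit of the PS. We also need a nondegenerate moment variance near the roots and a smooth prior with enough mass near one root. When only the OR is correct, we allow finitely many regular roots and a fitted PS that need not converge. In that case a condition on the roots cannot be avoided: in an example, the posterior gives limiting probability 16/17 to a wrong effect.

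**Keywords:** Causal inference; Double robustness; Empirical likelihood; Gaussian isoperimetry; Identification

## 1. Introduction

A doubly robust (DR) analysis uses two working models and aims to be valid when one of them is wrong. Robins et al. (1992) obtained this property by adding the fitted PS to the OR. Luo et al. (2023) made the construction Bayesian by placing its estimating equations in the exponentially tilted empirical likelihood (ETEL) of Schennach (2005). Their Theorem 4.2 and Corollary 4.2 give a normal limit for the posterior when, respectively, the OR or the PS is correct.

Both results need an identified parameter and a nonsingular Jacobian. This is a serious restriction for a nonlinear OR. Local minima, maxima and saddle points of the least squares criterion all solve the estimating equations, and an overparameterized model typically has a continuum of solutions. It is especially awkward to assume identification for the model that is allowed to be wrong.

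Identification is also assumed in the ETEL theory of Chib et al. (2018, 2022) and Yiu et al. (2020). The closest work to ours is Tang and Yang (2022). They showed that several roots produce a mixture posterior, and added a penalty that selects a unique risk minimizer. Without identification, credible sets from moment conditions are not in general confidence sets. Chen et al. (2018) and Andrews and Mikusheva (2022) obtain frequentist guarantees in such settings through specially constructed sets and tests.

Another line of work allows flexible nuisance estimates by changing the procedure. It uses posterior corrections (Breunig et al., 2025; Yiu et al., 2025), orthogonal losses (Javurek et al., 2026) or calibration of the fitted functions (Liu et al., 2024; Gu, 2026). These results do not concern an uncorrected ETEL posterior that integrates over an unidentified outcome parameter, and we know of no coverage guarantee for such a posterior.

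Under the assumptions of Section 4, we establish the following for the posterior of Luo et al. (2023).

1. **A Bernstein–von Mises theorem without identification.** When the PS is correct, the posterior of the effect is an explicit normal mixture, up to a finite-sample error bound. The roots may form a continuum, the Jacobian may be singular, and the gradient of the OR may be rank deficient.
2. **Valid credible intervals.** In the same setting, equal-tailed intervals have at least nominal coverage in the limit. General bounds for averages of p-values lose a factor of two (Rüschendorf, 1982; Meng, 1994). Gaussian isoperimetry removes this loss.
3. **The limit of double robustness.** When only the OR is correct and there are finitely many regular roots, coverage holds if all roots have the true effect as their first coordinate. Otherwise the posterior can be inconsistent.

Sections 2 and 3 describe the model and the posterior. Section 4 states the results, Section 5 gives examples and Section 6 discusses limitations. Proofs are in the Appendix.

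## 2. Background

### 2.1. The treatment effect

We observe outcomes $Y_i$, binary treatments $D_i$ and confounders $x_i$, for $i=1,\dots,n$. Except in Corollary 4.1, the confounders are fixed. The outcomes satisfy
$$
Y_i=\theta_0D_i+g_i+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid D_i)=0,
$$
where $\theta_0$ is the treatment effect and $g_1,\dots,g_n$ are unknown numbers.

For vectors in $\mathbb R^n$, products are taken coordinatewise. We write $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_\infty=\max_i|a_i|$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function.

### 2.2. Propensity score regression

Let $\hat e_i\in[0,1]$ be a fitted PS. The working mean is $\theta D_i+h(x_i,\beta)+\phi\hat e_i$, where $\beta$ lies in a Borel set $\mathcal B\subset\mathbb R^k$ and $h$ is differentiable in $\beta$. Write $h_\beta=(h(x_i,\beta))_i$ and $\dot h_{\beta,i}=\partial_\beta h(x_i,\beta)$. Let $T_\beta\subset\mathbb R^n$ be the span of the $k$ columns of $\dot h_\beta$.

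With $\xi=(\theta,\beta,\phi)$, the estimating functions are
$$
\mathbf U_i(\xi)=W_i(\beta)\rho_i(\xi),\qquad W_i(\beta)=(D_i,\dot h_{\beta,i}^\top,\hat e_i)^\top,\qquad \rho(\xi)=Y-\theta D-h_\beta-\phi\hat e .
$$

## 3. Bayesian doubly robust causal inference

Let $(p_1(\xi),\dots,p_n(\xi))$ maximize entropy among probability vectors with $\sum_ip_i\mathbf U_i(\xi)=0$. Put $\mathcal L(\xi)=\prod_i np_i(\xi)$, and set $\mathcal L(\xi)=0$ if there is no such vector. This definition allows linearly dependent constraints.

For a prior probability $\pi_0$ on $\mathbb R\times\mathcal B\times\mathbb R$, the posterior is
$$
\Pi^n(d\xi)\propto\mathcal L(\xi)\,\pi_0(d\xi).
$$
For $0<\alpha\le 1/2$, let $C_\alpha$ be the closed interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $\theta$. An undefined posterior counts as a failure to cover.

## 4. Asymptotic properties: Double robustness

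One number $L$ bounds all the constants in our assumptions. Throughout,
$$
\max(2,\log n)\le L\le n^{c},
$$
where $c>0$ is a sufficiently small absolute constant. In the theorems, $\kappa$ is also an absolute constant. The typical choice is $L=(\log n)^2$.

**Assumption 4.1.** The numbers $k$, $|\theta_0|$, $|g_i|$, $|h(x_i,\beta)|$ and $|\dot h_{\beta,i}|$ are at most $L$, for all $i$ and $\beta\in\mathcal B$. Also $\mathbb E\exp(|\epsilon_i|/L)\le2$.

### 4.1. A correct OR with an arbitrary PS

In this subsection we also condition on $D$. The vector $\hat e$ may be any function of the confounders and treatments. Let
$$
r(\xi)=\theta_0D+g-\theta D-h_\beta-\phi\hat e,\qquad \Psi(\xi)=n^{-1}\sum_iW_i(\beta)r_i(\xi).
$$

**Assumption 4.2.** The errors are independent, with mean zero and variances $\sigma_i^2$. Moreover $g=h_{\beta_0}$, so that $\xi_0=(\theta_0,\beta_0,0)$ is a root of $\Psi$.

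**Assumption 4.3.** The roots of $\Psi$ are $\xi_0,\dots,\xi_m$, with $m\le L$ and $|\xi_j|\le L$. For all $\xi$,
$$
|\Psi(\xi)|\ge L^{-1}\min_j|\xi-\xi_j|.
$$
The balls $B_j$ with centers $\xi_j=(\theta_j,\beta_j,\phi_j)$ and radius $1/L$ are disjoint and lie in the parameter space. On them, $h$ has derivatives in $\beta$ up to order three bounded by $L$. The matrices
$$
\mathcal I_j=n^{-1}\sum_iW_i(\beta_j)W_i(\beta_j)^\top\{r_i(\xi_j)^2+\sigma_i^2\}
$$
have smallest eigenvalue at least $1/L$.

**Assumption 4.4.** On each $B_j$ the prior has a density, also written $\pi_0$, with $\pi_0(\xi_j)\ge \mathrm e^{-L}$ and $|\nabla\log\pi_0|\le L$.

Let $\bar{\mathbf U}=n^{-1}\sum_i\mathbf U_i$ and $\mathcal J_j=-\partial\Psi(\xi_j)$. Define
$$
\hat\xi_j=\xi_j+\mathcal J_j^{-1}\bar{\mathbf U}(\xi_j),\qquad \mathbf V_j=\mathcal J_j^{-1}\mathcal I_j\mathcal J_j^{-\top},\qquad \varpi_j\propto\pi_0(\xi_j)(\det\mathbf V_j)^{1/2},
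$$
with $\sum_j\varpi_j=1$.

**Theorem 4.1 (Correct OR).** *Suppose Assumptions 4.1–4.4 hold.*

*(a) With probability at least $1-\kappa/n$, the total variation distance between $\Pi^n$ and $\sum_j\varpi_j\,\mathcal N(\hat\xi_j,\mathbf V_j/n)$ is at most $L^\kappa n^{-1/2}$.*

*(b) If $\theta_j=\theta_0$ for every $j$, then $\mathbb P(\theta_0\in C_\alpha)\ge1-\alpha-L^\kappa n^{-1/8}$.*

*(c) If $m=0$, then $|\mathbb P(\theta_0\in C_\alpha)-(1-\alpha)|\le L^\kappa n^{-1/2}$.*

The mixture in (a) is a finite-sample, fixed-design version of the phenomenon found by Tang and Yang (2022). The case $m=0$ corresponds to Theorem 4.2 of Luo et al. (2023). That theorem is printed with the nonrandom center $\xi_0$. A random center is needed, and their Appendix C works with one.

### 4.2. A correct PS with an unidentified OR

We now state the main result. The treatments are random in this subsection.

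**Assumption 4.5.** The pairs $(D_i,\epsilon_i)$ are independent. The variance $\operatorname{Var}(\epsilon_i\mid D_i)=\sigma_i^2\ge0$ does not depend on $D_i$. With $e_i=\mathbb P(D_i=1)$, we have $w_i:=e_i(1-e_i)\ge1/L$.

Luo et al. (2023) assume a constant error variance, which is a special case. We may also take $\sigma_i=0$. Then the untreated outcomes are fixed numbers, and only the treatments are random. Write $v=D-e$ and $\bar w=n^{-1}\sum_iw_i$.

**Assumption 4.6.** There are nonrandom $\dot e_i\in\mathbb R^q$, with $q\le L$ and $|\dot e_i|\le L$, such that $H=n^{-1}\sum_i\dot e_i\dot e_i^\top/w_i$ has smallest eigenvalue at least $1/L$. With probability at least $1-\delta_n$,
$$
\max_i|\hat e_i-e_i-\dot e_i^\top s|\le L/n,\qquad s=H^{-1}n^{-1}\sum_i\dot e_iv_i/w_i .
$$

This is the usual expansion of a maximum likelihood fit in a correct smooth model, where $\dot e_i$ is the gradient of the PS at the true parameter. A known PS corresponds to $q=0$.

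Put $\psi=\phi+\theta-\theta_0$ and $\eta=(\beta,\psi)$. Define
$$
r_\eta=g-h_\beta-\psi e,\qquad \omega_{\eta,i}=(r_{\eta,i}^2+\sigma_i^2)^{1/2}.
$$
The set of approximate roots of the nuisance equations is
$$
\mathcal A=\Big\{\eta:\Big|n^{-1}\sum_i(e_i,\dot h_{\beta,i}^\top)^\top r_{\eta,i}\Big|\le1/L\Big\}.
$$

**Assumption 4.7.** For all $\eta\in\mathcal A$, $f\in T_\beta$ and $a\in\mathbb R$,
$$
|a|+\|f\|_\infty\le L\,\|(ae+f)\,\omega_\eta\|.
$$

This excludes collinearity of $e$ with $T_\beta$, extreme leverage and vanishing moment variance. It concerns only the space $T_\beta$, whose dimension may vary with $\beta$. It does not involve the Jacobian.

**Assumption 4.8.** The prior is $\pi(\theta,\phi\mid\beta)\,d\theta\,d\phi\,\nu(d\beta)$, where $0<\pi\le L$ and $|\nabla_{\theta,\phi}\log\pi|\le L(1+|\theta|+|\phi|)$. Let $\bar\nu(d\eta)=\pi(\theta_0,\psi\mid\beta)\,d\psi\,\nu(d\beta)$, and let $P_\beta$ be the orthogonal projection onto $\operatorname{span}(e,T_\beta)$. Then
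$$
\bar\nu(\mathcal R)\ge \mathrm e^{-L},\qquad\text{where}\quad\mathcal R=\{\eta:\|P_\beta r_\eta\|^2\le L/n\}.
$$

Thus we ask for prior mass near some root, in place of uniqueness of the root.

To describe the limit, choose an orthonormal basis of $T_\beta$ by the Gram–Schmidt process. Let $b_i$ consist of $e_i$ followed by the $i$th entries of the basis vectors. For $\eta\in\mathcal A$, put $a_\eta=n^{-1}\sum_i\dot e_ir_{\eta,i}$ and
$$
\begin{aligned}
V_\eta&=n^{-1}\sum_iw_i\omega_{\eta,i}^2,\qquad \Omega_\eta=n^{-1}\sum_ib_ib_i^\top\omega_{\eta,i}^2,\\
Z_\eta&=\sqrt n\,\{\langle v,r_\eta+\epsilon\rangle-a_\eta^\top s\},\\
M_\eta&=n^{-1/2}\sum_ib_i(r_{\eta,i}+\epsilon_i-\psi\dot e_i^\top s)+\sqrt n\,a_\eta^\top s\,(1,0,\dots,0)^\top .
\end{aligned}
$$
The mixing distribution is the random probability measure
$$
\mu_n(d\eta)\propto 1_{\mathcal A}(\eta)\,V_\eta^{1/2}\exp\big(-\tfrac12M_\eta^\top\Omega_\eta^{-1}M_\eta\big)\,\bar\nu(d\eta).
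$$

**Theorem 4.2 (Correct PS, no identification).** *Suppose Assumptions 4.1 and 4.5–4.8 hold.*

*(a) With probability at least $1-\delta_n-\kappa/n$, the posterior law of $(\sqrt n(\theta-\theta_0),\eta)$ is within $L^\kappa n^{-1/2}$ in total variation of the law*
$$
\eta\sim\mu_n,\qquad \sqrt n(\theta-\theta_0)\mid\eta\ \sim\ \mathcal N\big(Z_\eta/\bar w,\ V_\eta/\bar w^2\big).
$$
*On the same event, $\Pi^n(|\theta-\theta_0|>L^\kappa n^{-1/2})\le2/n$.*

*(b) For every $0<\alpha\le1/2$,*
$$
\mathbb P(\theta_0\in C_\alpha)\ge1-\alpha-\delta_n-L^\kappa n^{-1/8}.
$$

Part (b) rests on two facts. First, the centers $Z_\eta$ are uncorrelated with every $M_{\eta'}$, so in the limit the weights cannot favor components that happen to miss $\theta_0$. Second, mixing normal distributions cannot reduce coverage below the nominal level, in the following sense.

**Lemma 4.1.** *Let $N$ be a standard normal vector, and let $\mu$ be a probability measure on the Euclidean unit ball. For $0<\alpha<1/2$,*
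$$
\mathbb P\Big\{\int\Phi(a^\top N)\,\mu(da)\le\alpha\Big\}\le\alpha .
$$

The next corollary gives simple conditions for random sampling. Here a root is a solution $\eta$ of
$$
\mathbb E\big[(e(X),\partial_\beta h(X,\beta)^\top)^\top\{g(X)-h(X,\beta)-\psi e(X)\}\big]=0.
$$

**Corollary 4.1.** *Let the observations be independent draws from a fixed law with $Y=\theta_0D+g(X)+\epsilon$. Assume the following.*

- *$\mathbb E(\epsilon\mid D,X)=0$, the variance $\operatorname{Var}(\epsilon\mid D,X)=\sigma^2(X)$ is bounded away from zero, and $\mathbb E\{\exp(|\epsilon|/C)\mid X\}\le2$ for some $C$.*
- *$g$ is bounded and $\mathcal B$ is compact. The functions $h$ and $\partial_\beta h$ are bounded and Lipschitz in $\beta$, uniformly in $x$.*
- *The PS is bounded away from 0 and 1. Its model has a bounded gradient and nonsingular Fisher information, and the remainder in Assumption 4.6 is $O_P(1/n)$.*
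- *The prior is a product of normal densities for $\theta$ and $\phi$ and a positive continuous density on $\mathcal B$.*
- *Some root has $\beta$ in the interior of $\mathcal B$, and the span of the functions $\partial_jh(\cdot,\beta)$ has constant dimension near it.*

*Assume also one of the following two conditions.*

*(i) At every root, $e,\partial_1h,\dots,\partial_kh$ are linearly independent in $L^2$.*

*(ii) All the $\partial_jh(\cdot,\beta)$ are linear combinations of fixed bounded functions $f_1,\dots,f_l$, and $e,f_1,\dots,f_l$ are linearly independent in $L^2$.*

*Then, with $L=(\log n)^2$, the distance in Theorem 4.2(a) tends to zero in probability and*
$$
\liminf_n\mathbb P(\theta_0\in C_\alpha)\ge1-\alpha.
$$
*If the root $\eta^*$ is unique, the mixture for $\sqrt n(\theta-\theta_0)$ may be replaced by $\mathcal N(Z_{\eta^*}/\bar w,V_{\eta^*}/\bar w^2)$, even when the Jacobian is singular.*

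## 5. Examples

In Examples 1 and 2, $n$ is a multiple of 16 and the units are divided equally among the four values of $(x_1,x_2)\in\{-1,1\}^2$. The errors are standard normal and independent of the treatments. The OR is
$$
h(x,\beta)=x_1\cos\beta+x_2\sin\beta,\qquad \beta\in[-\pi/2,3\pi/2],
$$
and the PS model contains only an intercept. The prior is uniform for $\beta$, with independent standard normal priors for $\theta$ and $\phi$. We take $L=(\log n)^2$ and $n$ large.

### 5.1. Example 1: A spurious root under a correct OR

Let $g=x_1$ and $\theta_0=-2$. Treat three quarters of each cell with $x_1=1$ and one quarter of each other cell, so that $\hat e=1/2$. Put $\Delta=\theta-\theta_0$, $\psi=\phi+\Delta$ and $\tilde D=D-1/2$.

The inner products of $r(\xi)$ with $1$, $\tilde D$ and $\dot h_\beta$ are
$$
-\psi/2,\qquad(1-\cos\beta-\Delta)/4,\qquad-(1-\Delta/4)\sin\beta .
$$
Hence the roots are $\xi_0=(-2,0,0)$ and $\xi_1=(0,\pi,-2)$. Both Jacobians are nonsingular, and $|\det\mathcal J_1|=|\det\mathcal J_0|/2$. Compactness of $\mathcal B$ and linear growth in $(\Delta,\psi)$ give the lower bound in Assumption 4.3.

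At the second root, $r(\xi_1)=2x_1-2\tilde D$. Its square has average 3 within each level of $(D,x_2)$, so $\det\mathcal I_1=4^3\det\mathcal I_0$. The prior density is the same at both roots. Therefore $\varpi_1/\varpi_0=8\times2=16$.

By Theorem 4.1(a), the posterior of $\theta$ converges weakly, in probability, to the law with mass $16/17$ at $0$ and mass $1/17$ at the true value $-2$. A correct OR therefore gives no analogue of Theorem 4.2.

### 5.2. Example 2: A continuum of roots under a correct PS

Let $g=0$ and let the treatments be independent Bernoulli$(1/2)$ variables. The OR is misspecified. Since $P_\beta r_\eta=-\psi/2$, every point $(\beta,0)$ is a root.

Each $f\in T_\beta$ is orthogonal to $e$ and satisfies $\|f\|_\infty\le\sqrt2\|f\|$. Together with $\omega_{\eta,i}\ge1$, this gives Assumption 4.7. Assumption 4.8 holds because $\mathcal R$ contains $\{|\psi|\le n^{-1/2}\}$. The centers are
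$$
Z_\eta=\sqrt n\,\{\langle v,\epsilon\rangle-\langle v,x_1\rangle\cos\beta-\langle v,x_2\rangle\sin\beta\}.
$$
They vary with $\beta$ on the same scale as the width of the components. Theorem 4.2 nevertheless guarantees coverage.

### 5.3. Example 3: An overparameterized network

Let $h(x,\beta)=\sum_ja_j(c_j^\top x+d_j)^2$. Suppose $X$ is bounded and has a density, and the PS is a nonconstant logistic function of a linear index. Rescaling or permuting the units leaves $h$ unchanged, so $\beta$ is not identified.

Every $\partial_jh$ is a polynomial of degree at most two. The PS is analytic, bounded and nonconstant, so it cannot agree with a polynomial on a set of positive measure. Thus condition (ii) of Corollary 4.1 holds for any number of units. Under the other conditions of that corollary, one interior root of locally constant rank suffices for coverage.

## 6. Discussion

The two halves of double robustness make different demands on the outcome equations. With a correct PS, every root leads to the true effect, and the posterior can average over all roots without losing coverage. With only a correct OR, a spurious root can receive most of the posterior mass. A penalty like that of Tang and Yang (2022) is the natural remedy in that case.

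The intervals in Theorem 4.2 can be conservative. One cause is the mixing. Another is the known reduction in variance from estimating the PS (Robins et al., 1992; Henmi and Eguchi, 2004). Our conditions also differ from those of Luo et al. (2023) in ways that are not all weakenings: we impose bounds on the regression functions, overlap and a smoother prior.

The dimension $k$ may grow as a small power of $n$, but we have not optimized $c$, $\kappa$ or the exponent $1/8$. We do not know whether Theorem 4.2(b) survives when the error variance depends on the treatment.

## Appendix A. Auxiliary results

We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le L^\kappa b$ for an absolute constant $\kappa$, which may change between occurrences. Only finitely many such constants arise. Since $c$ is small, each term $\tilde O(n^{-a})$ with $a>0$ can be taken smaller than any of the negative powers of $L$ that occur.

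For independent centered variables $\zeta_i$ and $\ell\ge2$, symmetrization and Khintchine's inequality give
$$
\Big\|\sum_i\zeta_i\Big\|_{L^\ell}\le2\sqrt\ell\,\Big(\sum_i\|\zeta_i\|_{L^\ell}^2\Big)^{1/2}.\tag{A.1}
$$
Assumption 4.1 implies $\|\epsilon_i\|_{L^\ell}\le2L\ell$. Markov's inequality then gives, for nonrandom $f\in\mathbb R^n$ and $a,b\in\{0,1,2\}$,
$$
|\langle f,\,v^a\epsilon^b-\mathbb E(v^a\epsilon^b)\rangle|\le C\ell^{5/2}L^2\|f\|_\infty n^{-1/2}\tag{A.2}
$$
with probability at least $1-\mathrm e^{-\ell}$, where $C$ is absolute. In the setting of Section 4.1 we use only $a=0$. Also $\|\epsilon\|_\infty\lesssim1$ with probability at least $1-1/n$.

**Lemma A.1.** *Let $\mathcal L$ be the ETEL for vectors $u_1,\dots,u_n$ with mean $\bar u$. Then $\mathcal L\le1$, and the following hold.*

*(a) If $f_i=a^\top u_i$ and $|f_i|\le B$, then $\mathcal L\le\exp\{-n\bar f^2/(2B^2)\}$.*

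*(b) Suppose $S=n^{-1}\sum_iu_iu_i^\top$ is invertible. Put $d=|S^{-1/2}\bar u|$ and $\zeta=\max_i|S^{-1/2}u_i|$. Then $\mathcal L\le\exp\{-nd^2/(2\zeta^2)\}$. If $\zeta d\le1/8$, then*
$$
|\log\mathcal L+nd^2/2|\le Cn\zeta d^3
$$
*for an absolute constant $C$.*

*Proof.* For feasible weights, Pinsker's inequality gives
$$
-n^{-1}\log\mathcal L\ge\tfrac12\Big(\sum_i|p_i-1/n|\Big)^2 .
$$
Also $|\bar f|=|\sum_i(1/n-p_i)f_i|\le B\sum_i|p_i-1/n|$. This proves (a) and $\mathcal L\le1$.

For (b), a linear change of coordinates allows us to take $S$ to be the identity, so $\zeta\ge1$. The case $d=0$ is trivial. Otherwise, the first bound is (a) with $a=\bar u/d$.

Let $\Lambda(\lambda)=n^{-1}\sum_i\exp(y_i)$, where $y_i=\lambda^\top u_i$. For $|\lambda|\le4d$ we have $|y_i|\le1/2$, and hence
$$
\Lambda(\lambda)\ge1-d|\lambda|+0.3|\lambda|^2.
$$
The right side exceeds $\Lambda(0)=1$ when $|\lambda|=4d$. So the convex function $\Lambda$ has a minimizer with $|\lambda|<4d$. The weights proportional to $\exp(y_i)$ at this minimizer are feasible, and therefore maximize entropy.

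The first-order condition and the bound $|\mathrm e^y-1-y|\le y^2$ give $|\lambda+\bar u|\le16\zeta d^2$. Thus $|\lambda|^2=d^2+O(\zeta d^3)$. Since $\bar y=O(d^2)$ and $d^4\le\zeta d^3$, Taylor expansion gives
$$
\log\Lambda(\lambda)=\bar y+|\lambda|^2/2+O(\zeta d^3).
$$
Finally, $n^{-1}\log\mathcal L=\bar y-\log\Lambda(\lambda)$. □

**Proof of Lemma 4.1.** We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). It implies that if $\mathbb P(N\in A)\ge1/2$, then $\mathbb P\{\operatorname{dist}(N,A)<u\}\ge\Phi(u)$ for $u>0$. The gradient argument below is a device familiar from Bakry and Ledoux (1996).

Let $J(z)=\int\Phi(a^\top z)\mu(da)$ and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave because $I''=-1/I$. By Jensen's inequality,
$$
|\nabla J(z)|\le\int I\{\Phi(a^\top z)\}\,\mu(da)\le I\{J(z)\}.
$$
Hence $\Phi^{-1}\circ J$ is 1-Lipschitz. It is also odd, because $J(-z)=1-J(z)$. So $A=\{\Phi^{-1}\circ J\ge0\}$ has probability at least $1/2$.

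Take $u=-\Phi^{-1}(\alpha)$. Then $J>\alpha$ at every point whose distance from $A$ is less than $u$, and these points have probability at least $1-\alpha$. □

The next lemma extends this bound to random weights and non-normal variables. Its proof uses Lindeberg's replacement method, as in Chatterjee (2006).

**Lemma A.2.** *Let $y=(y_1,\dots,y_n)$ have independent centered blocks in $\mathbb R^3$ with $\mathbb E|y_i|^6\lesssim1$. Let $\lambda$ be a measure of total mass $\tilde O(1)$ on a set of indices $\eta$. For each $\eta$, let $z_\eta(y)$ be a linear real function and $m_\eta(y)$ an affine vector function of dimension $\tilde O(1)$. Assume that:*

- *the derivatives of $z_\eta$ and $m_\eta$ in each block are $\tilde O(n^{-1/2})$, uniformly in $\eta$;*
- *$\operatorname{Var}z_\eta\le1$ and $\operatorname{Cov}(z_\eta,m_{\eta'})=0$ for all $\eta,\eta'$;*
- *$|m_\eta(0)|\lesssim1$ on a set $\mathcal R$ with $\lambda(\mathcal R)\ge\exp\{-\tilde O(1)\}$.*

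*Let $\mu_y$ be the probability measure proportional to $\exp(-|m_\eta(y)|^2/2)\lambda(d\eta)$, and put $F(y)=\int\Phi(z_\eta(y))\mu_y(d\eta)$. Then, for $0<\alpha\le1/4$,*
$$
\mathbb P\{F(y)\le\alpha+n^{-1/8}\}\le\alpha+\tilde O(n^{-1/8}).
$$

*Proof.* Let $y^*$ have independent centered normal blocks with the same covariances as those of $y$. The families $(z_\eta(y^*))$ and $(m_\eta(y^*))$ are jointly normal and uncorrelated, so they are independent. Conditioning on the second family fixes $\mu_{y^*}$. Lemma 4.1 then gives
$$
\mathbb P\{F(y^*)\le\alpha'\}\le\alpha'\qquad(0<\alpha'<1/2).\tag{A.3}
$$

Let $A(y)^2$ be the $\lambda$-average of $|m_\eta(y)|^2$ over $\mathcal R$. By Jensen's inequality, the normalizing constant of $\mu_y$ is at least $\lambda(\mathcal R)\exp(-A^2/2)$. Therefore
$$
\mu_y(|m_\eta|>u)\le\exp\{\tilde O(1)+A^2/2-u^2/2\}.
$$
Integrating this bound gives $\int(1+|m_\eta|)^j\,d\mu_y\lesssim(1+A)^j$ for $j\le3$.

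Now differentiate in a unit direction within one block. For $j\le3$, the $j$th derivatives of $\exp(-|m_\eta|^2/2)$ and of $\Phi(z_\eta)\exp(-|m_\eta|^2/2)$ are
$$
\tilde O\big\{n^{-j/2}(1+|m_\eta|)^j\exp(-|m_\eta|^2/2)\big\}.
$$
The quotient rule gives $|\partial^jF|\lesssim n^{-j/2}(1+A)^j$.

Put $\tau=n^{-1/8}$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals 1 on $(-\infty,\alpha+\tau]$ and 0 on $[\alpha+2\tau,\infty)$, with $j$th derivative $O(\tau^{-j})$. Then
$$
|\partial^3(\chi\circ F)|\lesssim\tau^{-3}n^{-3/2}(1+A)^3.
$$

Replace $y_i$ by $y_i^*$, one block at a time. Expand about $y^{(i)}=(y_1,\dots,y_{i-1},0,y_{i+1}^*,\dots,y_n^*)$. The terms of order at most two have equal expectations.

Along the segment of the expansion, $A\le A(y^{(i)})+\tilde O(n^{-1/2})|y_i|$, and likewise for $y_i^*$. By Jensen's inequality and (A.1), $\mathbb EA(y^{(i)})^4\lesssim1$. Since $y^{(i)}$ is independent of $y_i$ and $y_i^*$, each replacement changes $\mathbb E\chi(F)$ by $\tilde O(\tau^{-3}n^{-3/2})$. Summing over $i$ and applying (A.3) with $\alpha'=\alpha+2\tau$ proves the lemma. □

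We use two further observations.

First, let two finite measures have density ratio $1+\tilde O(n^{-1/2})$ on a set $\mathcal C$. Suppose each gives the complement of $\mathcal C$ mass at most $\mathcal Z/n$, where $\mathcal Z$ is the total mass of the second measure. Then their normalized versions are within $\tilde O(n^{-1/2})$ in total variation.

Second, $\theta_0\notin C_\alpha$ implies that $\Pi^n(\theta\le\theta_0)\le\alpha/2$ or $\Pi^n(\theta\ge\theta_0)\le\alpha/2$.

## Appendix B. Proof of Theorem 4.1

Assumption 4.3 implies that the singular values of $\mathcal J_j$ lie between $1/L$ and $\tilde O(1)$. Put
$$
G_j(\xi)=\exp\{-\tfrac n2(\xi-\hat\xi_j)^\top\mathbf V_j^{-1}(\xi-\hat\xi_j)\}.
$$
We compare $\mathcal L\,d\pi_0$ with $\sum_j\pi_0(\xi_j)G_j\,d\xi$. The total mass $\mathcal Z$ of the second measure is nonrandom and at least $\exp(-L^{\kappa_1})$, for an absolute $\kappa_1$. Set $K=L^{\kappa_0}$, where $\kappa_0$ is a sufficiently large absolute constant relative to $\kappa_1$.

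Call $\beta$ *good* if (A.2) holds with $(a,b,\ell)=(0,1,K)$ for every column of $W(\beta)$ and of each $W(\beta)-W(\beta_j)$. By Fubini's theorem and Markov's inequality, the other values of $\beta$ have prior mass at most $\mathrm e^{-K/2}$, with probability at least $1-1/n$.

By (A.2), with probability $1-O(1/n)$ we also have $\|\epsilon\|_\infty\lesssim1$ and, for all $j$,
$$
\bar{\mathbf U}(\xi_j)=\tilde O(n^{-1/2}),\qquad n^{-1}\sum_i\mathbf U_i(\xi_j)\mathbf U_i(\xi_j)^\top=\mathcal I_j+\tilde O(n^{-1/2}).
$$
We work on these events.

Suppose $\beta$ is good and $\mathcal L(\xi)\ge \mathrm e^{-K}$. Lemma A.1(a) and goodness give
$$
|\Psi(\xi)|\lesssim n^{-1/2}(1+|\theta|+|\phi|).
$$
Assumption 4.3 then yields $|\xi-\xi_j|\lesssim n^{-1/2}$ for some $j$. The same bound follows from $G_j(\xi)\ge \mathrm e^{-K}$.

At such a point, Taylor expansion and goodness give
$$
\bar{\mathbf U}(\xi)=\bar{\mathbf U}(\xi_j)-\mathcal J_j(\xi-\xi_j)+\tilde O(n^{-1}).
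$$
The second moment matrix of the $\mathbf U_i(\xi)$ is $\mathcal I_j+\tilde O(n^{-1/2})$. Lemma A.1(b) and Assumption 4.4 show that
$$
\frac{\mathcal L(\xi)\pi_0(\xi)}{G_j(\xi)\pi_0(\xi_j)}=1+\tilde O(n^{-1/2})
$$
on the set
$$
\mathcal C_j=\{\xi\in B_j:\ \beta\text{ is good},\ \max(\mathcal L,G_j)\ge \mathrm e^{-K}\}.
$$

Outside $\bigcup_j\mathcal C_j$, the measure $\mathcal L\,d\pi_0$ has mass at most $\mathrm e^{-K}+\mathrm e^{-K/2}$. The $j$th normal component has mass outside $\mathcal C_j$ at most
$$
\mathrm e^{-K/2}2^{(k+2)/2}\mathcal Z+\mathrm e^{1-K/2}.
$$
The first term uses $G_j\le \mathrm e^{-K/2}G_j^{1/2}$ where $G_j<\mathrm e^{-K}$. The second uses $\pi_0(\xi_j)\le \mathrm e\,\pi_0(\xi)$ on $B_j$ to bound the contribution of the values of $\beta$ that are not good. By the choice of $K$, the sum of these remainders is at most $\mathcal Z/n$. This proves (a).

Now suppose all the $\theta_j$ equal $\theta_0$. By (a),
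$$
\Pi^n(\theta\le\theta_0)=\sum_j\varpi_j\Phi(z_j)+\tilde O(n^{-1/2}),\qquad z_j=-\sqrt n(\hat\theta_j-\theta_0)/(\mathbf V_j)_{11}^{1/2}.
$$
Each $z_j$ is linear in $\epsilon$, with coefficients $\tilde O(n^{-1/2})$. Its variance is at most 1, because $\mathcal I_j-\operatorname{Var}\{\sqrt n\,\bar{\mathbf U}(\xi_j)\}$ is positive semidefinite. Applying Lemma A.2 with $m_\eta=0$, to $z_j$ and to $-z_j$, proves (b).

If $m=0$, then $r(\xi_0)=0$ gives $\operatorname{Var}z_0=1$. The Berry–Esseen inequality proves (c). □

## Appendix C. Proof of Theorem 4.2

Put $\Delta=\theta-\theta_0$, $t=\sqrt n\Delta$ and $\hat v=D-\hat e$. Then
$$
\rho(\xi)=r_\eta+\epsilon-\Delta\hat v-\psi(\hat e-e).\tag{C.1}
$$
The constraints defining $\mathcal L$ are $\sum_ip_if_i\rho_i=0$ for all $f\in\operatorname{span}(\hat v,\hat e,T_\beta)$.

**Step 1: The approximating measure.** On $\mathcal A$ we have $|\langle e,r_\eta\rangle|\le1/L$. Since $\|e\|\ge1/L$, it follows that $|\psi|\lesssim1$. Hence $\|\omega_\eta\|_\infty\lesssim1$ and $\bar\nu(\mathcal A)\lesssim1$.

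Assumption 4.7 now shows that $|b_i|\lesssim1$ and that the eigenvalues of $\Omega_\eta$ lie between $L^{-2}$ and $\tilde O(1)$. Taking $a=1$ and $f=0$ in that assumption gives $L^{-3}\le V_\eta\lesssim1$. Also $\mathcal R\subset\mathcal A$, by the Cauchy–Schwarz inequality.

For $\eta\in\mathcal A$, define
$$
Q(t,\eta)=\frac{(Z_\eta-t\bar w)^2}{V_\eta}+M_\eta^\top\Omega_\eta^{-1}M_\eta,\qquad G=\mathrm e^{-Q/2}.
$$
Set $G=0$ for $\eta\notin\mathcal A$. After normalization, $G\,dt\,\bar\nu(d\eta)$ is the law in part (a). Let $\mathcal Z$ be its total mass.

Let $\bar Q$ be the $\bar\nu$-average of $M_\eta^\top\Omega_\eta^{-1}M_\eta$ over $\mathcal R$. On $\mathcal R$ we have $|\mathbb EM_\eta|\lesssim1$. Moreover $M_\eta-\mathbb EM_\eta$ is linear in the $(v_i,\epsilon_i)$, with coefficients $\tilde O(n^{-1/2})$.

Apply (A.1), Minkowski's inequality and Markov's inequality with a moment of order $\log n$. They give $\bar Q\lesssim1$ with probability at least $1-1/n$. Integrating over $t$ and using Jensen's inequality, we obtain on this event
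$$
\mathcal Z\ge L^{-3/2}\,\mathrm e^{-L-\bar Q/2}\ge\exp(-L^{\kappa_1})\tag{C.2}
$$
for an absolute $\kappa_1$. We now fix $K=L^{\kappa_0}$, with $\kappa_0$ a sufficiently large absolute constant relative to $\kappa_1$.

**Step 2: Good values of $\beta$.** Consider the vectors $1$, $e$ and $g-h_\beta$, the columns of $\dot e$ and $\dot h_\beta$, and the basis vectors of $T_\beta$. Call $\beta$ *good* if (A.2) holds with $\ell=K$, for all $a,b\le2$ and every product $f$ of at most four of these vectors.

There are $\tilde O(1)$ such inequalities for each $\beta$. Fubini's theorem and Markov's inequality give
$$
\nu(\beta\text{ is not good})\le \mathrm e^{-K/2}\tag{C.3}
$$
with probability at least $1-1/n$.

We work on the event where (C.2), (C.3) and the expansion in Assumption 4.6 hold, and where $\|\epsilon\|_\infty\lesssim1$ and $|s|\lesssim n^{-1/2}$. Its probability is at least $1-\delta_n-O(1/n)$. On it, $\|\hat e-e\|_\infty\lesssim n^{-1/2}$.

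**Step 3: Localization.** Let $\beta$ be good, and put $B=1+|\Delta|+|\psi|$. Then $\|\rho\|_\infty\lesssim B$. By (C.1) and goodness,
$$
\begin{aligned}
\langle\hat v,\rho\rangle&=-\Delta\bar w+\tilde O(Bn^{-1/2}),\\
n^{-1}\sum_i(\hat e_i,\dot h_{\beta,i}^\top)^\top\rho_i&=n^{-1}\sum_i(e_i,\dot h_{\beta,i}^\top)^\top r_{\eta,i}+\tilde O(Bn^{-1/2}).
\end{aligned}
$$

If $\mathcal L\ge \mathrm e^{-K}$, Lemma A.1(a) shows that both left sides are $\tilde O(Bn^{-1/2})$. The first line then gives $|\Delta|\lesssim Bn^{-1/2}$. The first coordinate of the second line gives $|\psi|\lesssim1+Bn^{-1/2}$. Thus $B\lesssim1$, and substituting this back yields
$$
|t|\lesssim1,\qquad\eta\in\mathcal A.\tag{C.4}
$$
The same conclusions hold if $G\ge \mathrm e^{-K}$, because $|Z_\eta|\lesssim1$ for $\eta\in\mathcal A$ with $\beta$ good.

**Step 4: Factorization of the likelihood.** Suppose $\beta$ is good and (C.4) holds. Let $\hat b_i$ be $b_i$ with $e_i$ replaced by $\hat e_i$. The vectors $u_i=(\hat v_i,\hat b_i^\top)^\top\rho_i$ define the same ETEL as the $\mathbf U_i(\xi)$.

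Uniformly in $i$, we have $|u_i|\lesssim1$ and
$$
u_i=(v_i,b_i^\top)^\top(r_{\eta,i}+\epsilon_i)+\tilde O(n^{-1/2}).
$$
Assumption 4.5 gives
$$
\mathbb E\{v_i(r_{\eta,i}+\epsilon_i)^2\}=0,\qquad \mathbb E\{v_i^2(r_{\eta,i}+\epsilon_i)^2\}=w_i\omega_{\eta,i}^2.
$$
Expanding in powers of $\psi$ and using goodness, we obtain
$$
S=n^{-1}\sum_iu_iu_i^\top=\operatorname{diag}(V_\eta,\Omega_\eta)+\tilde O(n^{-1/2}).\tag{C.5}
$$

For the mean of the $u_i$, use (C.1) and $\hat e-e=\dot es+\tilde O(n^{-1})$. For each column $f$ of $b$, these give
$$
\begin{aligned}
\sqrt n\langle v,\rho\rangle&=\sqrt n\langle v,r_\eta+\epsilon\rangle-t\bar w+\tilde O(n^{-1/2}),\\
\sqrt n\langle\hat e-e,\rho\rangle&=\sqrt n\,a_\eta^\top s+\tilde O(n^{-1/2}),\\
\sqrt n\langle f,\rho\rangle&=\sqrt n\langle f,r_\eta+\epsilon-\psi\dot es\rangle+\tilde O(n^{-1/2}).
\end{aligned}
$$
Here we used that $\langle v,\hat v\rangle-\bar w$, $\langle f,\hat v\rangle$, and the inner products of $v$ and $\epsilon$ with the columns of $\dot e$, are all $\tilde O(n^{-1/2})$. Since $\hat v=v-(\hat e-e)$, it follows that
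$$
\sqrt n\,\bar u=(Z_\eta-t\bar w,\ M_\eta^\top)^\top+\tilde O(n^{-1/2}).\tag{C.6}
$$

In the notation of Lemma A.1(b), equations (C.5) and (C.6) imply
$$
\zeta\lesssim1,\qquad |nd^2-Q|\lesssim n^{-1/2}(1+Q).
$$
Define
$$
\mathcal C=\{(t,\eta):\beta\text{ is good},\ \max(\mathcal L,G)\ge \mathrm e^{-K}\}.
$$
By Step 3, these estimates hold on $\mathcal C$. If $G\ge \mathrm e^{-K}$, then $Q\le2K$. If $\mathcal L\ge \mathrm e^{-K}$, then $nd^2\le2K\zeta^2$ by Lemma A.1(b). In either case both $Q$ and $nd^2$ are $\tilde O(1)$. The expansion in Lemma A.1(b) therefore gives
$$
\mathcal L/G=1+\tilde O(n^{-1/2})\quad\text{on }\mathcal C.
$$

**Step 5: Integration.** In the coordinates $(t,\psi,\beta)$, the posterior is proportional to
$$
\mathcal L\;\pi(\theta_0+t/\sqrt n,\ \psi-t/\sqrt n\mid\beta)\,dt\,d\psi\,\nu(d\beta).\tag{C.7}
$$
On $\mathcal C$, (C.4) and Assumption 4.8 show that the prior factor equals $\pi(\theta_0,\psi\mid\beta)\{1+\tilde O(n^{-1/2})\}$.

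Since $\mathcal L\le1$, the measure (C.7) has mass at most $\sqrt n(\mathrm e^{-K}+\mathrm e^{-K/2})$ outside $\mathcal C$. The measure $G\,dt\,d\bar\nu$ has mass $\tilde O(\mathrm e^{-K/2})$ there. For the values of $\beta$ that are not good, this follows from (C.3), $\int G\,dt\lesssim1$, $\pi\le L$ and $|\psi|\lesssim1$. For the rest, it follows from $G\le \mathrm e^{-K/2}G^{1/2}$ and $\int G^{1/2}dt\lesssim1$.

By (C.2) and the choice of $K$, both remainders are at most $\mathcal Z/n$. This proves the total variation bound. The complement of $\mathcal C$ has posterior probability at most $2/n$, so (C.4) gives the concentration statement. Part (a) follows.

**Step 6: Coverage.** Let $y_i=(v_i,\epsilon_i,v_i\epsilon_i)^\top$. By Assumption 4.5, these vectors are independent and centered, with covariance matrices $\operatorname{diag}(w_i,\sigma_i^2,w_i\sigma_i^2)$.

For $\eta\in\mathcal A$, put
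$$
z_\eta=-Z_\eta/V_\eta^{1/2},\qquad m_\eta=\Omega_\eta^{-1/2}M_\eta,\qquad\lambda(d\eta)=V_\eta^{1/2}\bar\nu(d\eta).
$$
The function $z_\eta$ is linear in $y$ and $m_\eta$ is affine. Both have coefficients $\tilde O(n^{-1/2})$.

The definition of $s$ gives
$$
\operatorname{Var}(\sqrt n\,s)=H^{-1},\qquad\operatorname{Cov}(\sqrt n\,s,\sqrt n\langle v,r_\eta\rangle)=H^{-1}a_\eta.
$$
Consequently,
$$
\operatorname{Cov}(Z_\eta,s)=0,\qquad\operatorname{Cov}(Z_\eta,\epsilon_i)=0,\qquad\operatorname{Var}Z_\eta=V_\eta-a_\eta^\top H^{-1}a_\eta\le V_\eta .
$$
Each $M_{\eta'}$ is an affine function of $(\epsilon,s)$. Hence $\operatorname{Cov}(z_\eta,m_{\eta'})=0$ for all $\eta,\eta'$, and $\operatorname{Var}z_\eta\le1$. Step 1 verifies the remaining conditions of Lemma A.2, and $\mu_y=\mu_n$.

On the event of part (a),
$$
\Pi^n(\theta\le\theta_0)=\int\Phi(z_\eta)\,\mu_n(d\eta)+\tilde O(n^{-1/2}).
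$$
The same identity holds for $\Pi^n(\theta\ge\theta_0)$ with $-z_\eta$ in place of $z_\eta$. Applying Lemma A.2 at level $\alpha/2$ to both tails proves (b). □

## Appendix D. Proof of Corollary 4.1

We apply Theorem 4.2 conditionally on the confounders, with $L=(\log n)^2$. Assumptions 4.1, 4.5 and 4.6 hold with probability tending to one, and $\delta_n\to0$ in probability.

The first nuisance equation is linear in $\psi$ with slope bounded away from zero. Hence the roots and the set $\mathcal A$ lie in a fixed compact set. On that set, the empirical moments and Gram matrices converge uniformly, since they are averages of bounded functions that are Lipschitz in $\eta$. In particular, with probability tending to one, $\mathcal A$ lies in any given neighborhood of the set of roots.

Under (i), the Gram matrix of $e,\partial_1h,\dots,\partial_kh$ is uniformly positive definite on some such neighborhood. Under (ii), the Gram matrix of $e,f_1,\dots,f_l$ is positive definite. These functions are bounded and $\sigma^2(X)$ is bounded below. Thus Assumption 4.7 holds in both cases, with probability tending to one.

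Let $\eta^*$ be the interior root in the statement. Near $\eta^*$, a fixed subset of the columns of $\dot h_\beta$ spans $T_\beta$. Together with $e$, these columns have a Gram matrix bounded away from singularity. The Lipschitz conditions and the central limit theorem at $\eta^*$ give
$$
\|P_\beta r_\eta\|\le C|\eta-\eta^*|+O_P(n^{-1/2}),
$$
uniformly near $\eta^*$. With probability tending to one, $\mathcal R$ therefore contains the ball of radius $n^{-1/2}$ about $\eta^*$. Its $\bar\nu$-mass is at least a constant multiple of $n^{-(k+1)/2}$, which exceeds $\mathrm e^{-L}$ for large $n$. This verifies Assumption 4.8. Theorem 4.2 and bounded convergence give the first two conclusions.

If the root is unique, then $\mathcal A$ shrinks to $\eta^*$ in probability. The functions $(D-e(X))r_\eta(X)$ form a bounded Lipschitz parametric class, which is Donsker (van der Vaart, 2000, Example 19.7). Also $\sqrt n\,s=O_P(1)$. Hence
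$$
\sup_{\eta\in\mathcal A}\big(|Z_\eta-Z_{\eta^*}|+|V_\eta-V_{\eta^*}|\big)\to0
$$
in probability. Since $V_{\eta^*}$ and $\bar w$ are bounded away from zero, all components of the mixture converge uniformly, in total variation, to the stated normal law. □
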